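# Iterated belief revision: from formulae to literals

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to show that a revision mechanism reaches a doxastic state is to feed it formulae that describe the state. This article shows that, over a finite alphabet, literals can be enough.

The *nudge* is an operator that splits one plausibility class or merges two. It obeys the four Darwiche–Pearl conditions, and makes its input believed when repeated. Nudges by literals turn every doxastic state into every other. Their number is polynomial in the size of the formulae describing the two states.

Nudging until the input is believed gives *insistent revision*, which satisfies the AGM and Darwiche–Pearl postulates. For every input language closed under negation, the changes these postulates allow are characterized exactly, and insistent revision performs all of them. If the postulates allow literals to reach a state from every other, polynomially many insistent revisions by literals reach it. In particular, every consistent formula that entails a literal can be taught exactly, from ignorance, by polynomially many literals.

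A three-class state defined by the parity of $n$ variables shows the limits. Ten established mechanisms, even mixed, do not reach it from ignorance by contingent inputs unless one input mentions every variable. With at most $h$ classes at all times, for large fixed $h$, the best Darwiche–Pearl revision takes $\exp(n^{\Theta(1/h)})$ literals.

## 1 Introduction

An ability of a revision mechanism promises that some sequence of inputs produces a given change of mind. Liberatore [Lib25] introduced abilities and determined which of them ten mechanisms have. The promise puts no limit on the inputs. In the proofs, they include classes of the target state or unions of them. The agent is told what to think, in a language rich enough to say it. That article leaves open the role of the complexity and number of the revisions. It also asks whether a sensibly defined operator can reach every state from every other.

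Many agents are never told that much. A night porter watches a panel of lamps. The front door is open. The lift is not moving. The front door is not open. Each report is a literal. No lamp says that the lift moves only when exactly one of two doors is open. Can the porter come to believe that, just from the order and repetition of the reports? Can the porter come to any state of mind at all?

The postulates suggest not. They freeze the order among the models of the input and the order among its countermodels [DP97]. A literal only slides one half of the situations against the other. With numerical ranks [Spo88], sliding merely changes the weight of one variable, and never correlates two.

For orders the answer is different. One sentence suffices to define an operator for which literals reach everything: find the most plausible place where a model of the input fails to beat a countermodel, and improve it by the least amount. This operator may need repetition before its input is believed. Requiring immediate belief, as the AGM postulates do [AGM85], creates exactly one further obstacle, which is identified below. A small variant of natural revision reaches everything this obstacle permits.

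The sequences are also short. A formula may have exponentially many models, but they need not be moved one at a time. A sequence of revisions can evaluate the formula on all models at once, keeping intermediate results in the order of the classes and erasing them afterwards.

The closest operators in the literature are the improvement operators of Konieczny and Pino Pérez [KP08], from which the idea of belief after enough repetitions is taken. Their gentle variants [KMP10] also split and merge adjacent classes, but throughout the order at once. Earlier translations between mechanisms and between representations of states [Lib23a, Lib23b] allow arbitrary formulae. Restricted inputs appear in work on truth-tracking [BGS19, BCGV25], where the goal is convergence to the actual world. Sauerwald and Beierle [SB22] encode Turing machines in revision operators. Here the operator is fixed and the program is the sequence of literals, in the spirit of Barrington's theorem [Bar89]. Other borrowed techniques are credited where they are used.

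Section 2 defines the operators and Section 3 their abilities under restricted inputs. Section 4 summarizes the results and Section 5 lists what remains open. Formal statements and proofs are in the appendices.

## 2 Belief revision

The alphabet has $n$ variables. A formula is identified with its set of models. It is *contingent* if it has both models and countermodels. Formulae are built with $\neg,\wedge,\vee$, and their *size* is the number of occurrences of variables. The sign $\wedge$ is often omitted.

A doxastic state is a total preorder on the models, written as its list of classes $C=[C(0),\ldots,C(\omega)]$ with the most plausible first. Empty classes are dropped. The flat state is $[\mathsf{true}]$. The restriction of $C$ to a set $X$ is $C|X$, and its first class is $\min_C(X)$.

The state $C$ *believes* $A$ if $C(0)\subseteq A$. A nonempty set *decides* $A$ if it is contained in $A$ or in $\neg A$. A state decides $A$ if its first class does.

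**Definition 1.** A *DP revision* maps each state $C$ and consistent formula $A$ to a state $G$ such that:

- (R0) $G(0)=\min_C(A)$;
- (R1) $G|A=C|A$;
- (R2) $G|\neg A=C|\neg A$;
- (R3) if $I\in A$, $J\notin A$ and $I<_C J$, then $I<_G J$;
- (R4) if $I\in A$, $J\notin A$ and $I\le_C J$, then $I\le_G J$.

Condition (R0) is the semantic form of the AGM postulates. The others are the semantic form of the Darwiche–Pearl postulates [DP97].

**Natural revision** [Bou96] is the DP revision $C\,\mathrm{nat}(A)$ that moves $\min_C(A)$ to the front.

**Lexicographic revision** [Nay94] is the DP revision $C\,\mathrm{lex}(A)$ that lists $C|A$ and then $C|\neg A$.

**The nudge** takes one least step towards the lexicographic result, attending to the most plausible situations first.

**Definition 2.** A *flaw* of $C$ for $A$ is either a class meeting both $A$ and $\neg A$, or a class inside $\neg A$ immediately followed by a class inside $A$. The *nudge* by $A$ repairs the first flaw. In the first case it splits the class $K$ into $K\cap A,\ K\setminus A$. In the second it merges the two classes. If there is no flaw, it changes nothing.

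The nudge satisfies (R1)–(R4). For example, nudging the flat state by $\neg x,\ y,\ x,\ x,\ x$ teaches a disjunction:

$$[\neg x,\ x]\to[\neg xy,\ \neg x\neg y,\ x]\to[\neg xy,\ x\vee\neg y]\to[\neg xy,\ x,\ \neg x\neg y]\to[x\vee y,\ \neg x\neg y].$$

**Insistent revision** makes the input believed at once.

**Definition 3.** The *insistent revision* by a consistent $A$ nudges by $A$ at least once, and stops as soon as the result believes $A$.

If $A$ is not yet believed, this is natural revision. If it is, this is a single nudge: the beliefs stay the same, but hearing $A$ again counts for something.

## 3 Abilities

A *language* is a set $L$ of contingent formulae closed under negation. The literals are a language. So are all contingent formulae, or those that mention at most three variables.

A set $V$ of formulae partitions the models into *cells*: two models share a cell if no formula of $V$ tells them apart. Two states *agree* on a cell if their restrictions to it are equal.

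**Fully plastic on a language:** the lamps can drive the porter from any state to any other.

**Definition 4.** An operator is *fully plastic on $L$* if for all $C$ and $G$ some sequence of inputs from $L$ turns $C$ into $G$.

With unrestricted inputs this is the full plasticity of [Lib25]. Plasticity is the same with $G$ not flat. No DP revision is fully plastic, since none turns a non-flat state into the flat one [Lib25, Theorem 1].

**Complete on a language:** the porter can do whatever the postulates permit.

**Definition 5.** A DP revision is *complete on $L$* if, whenever a sequence of DP revisions by formulae of $L$ turns $C$ into $G$, so does a sequence of its own revisions by formulae of $L$. The first sequence may change operator at every step.

What the postulates permit depends on the target. The last input is believed, so it is visible in the final state. Earlier inputs turn out to be visible as well, as conditional beliefs.

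**Definition 6.** The *trace* of $G$ in $L$ is built as follows. Start from $V=\emptyset$, whose only cell is $\mathsf{true}$. While some $A\in L\setminus V$ is decided by $\min_G(\alpha)$ for some cell $\alpha$ of $V$, add $A$ to $V$. The state $G$ has *full trace* if its trace in the language of literals contains all literals.

A state whose first class is a single model has full trace. The trace of $[x,\neg x]$ in the literals is only $\{x,\neg x\}$.

## 4 Results

### 4.1 General results

Some sequence of DP revisions by formulae of a language $L$ turns $C$ into $G$ exactly when $C$ and $G$ agree on every cell of the trace of $G$ in $L$. This is Theorem 2. In particular, the states that literals can reach from everywhere are exactly those of full trace.

### 4.2 The abilities of the revisions

The nudge is fully plastic on the literals, by Theorem 1. This answers the closing question of [Lib25], provided that immediate belief in the input is weakened to belief after repetition. The definition has no special case for tautologies, which leave the state unchanged.

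Insistent revision is a DP revision and is complete on every language, by Theorem 2.

The established mechanisms are far from this. For $n\ge2$, let $\mathit{Even}$ and $\mathit{Odd}$ be the sets of models with an even and an odd number of true variables. Let $I_0$ be the model with none. The *parity state* is

$$P=[\{I_0\},\ \mathit{Even}\setminus\{I_0\},\ \mathit{Odd}].$$

It has full trace, and formulae of size $O(n^2)$ describe its classes. By Theorem 6, no mixture of the ten mechanisms of [Lib25] reaches it from the flat state by contingent inputs that each omit a variable.

### 4.3 The number of revisions

Theorem 3 is the main result. Polynomially many nudges by literals connect any two states, in the size of the formulae describing their classes. If the target has full trace, polynomially many insistent revisions by literals do, in that size and $n$.

The same theorem removes the formulae from any history of DP revisions, with the same proviso for insistent revision. The cost is polynomial in the total size of the inputs, the largest number of classes, and $n$. The initial state need not have a short description.

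Corollary 2 concerns plain beliefs. After a DP revision by a literal, the beliefs are consistent and entail a literal. Every formula with these two properties becomes exactly what is believed after polynomially many insistent revisions of the flat state by literals.

An agent may be able to hold only a few degrees of plausibility. By Theorem 4, a state of full trace is still reachable with a number of classes proportional to that of the initial and final states, whatever the size of the alphabet. The price is time. For every sufficiently large fixed $h$, reaching the parity state from the flat one within $h$ classes takes $\exp(n^{\Theta(1/h)})$ literals. Theorem 4 gives the upper bound for insistent revision. Theorem 5 gives the lower bound for all DP revisions.

## 5 Conclusions

Complex states of mind do not require complex information. Under the standard postulates, the order and repetition of atomic reports can do the work of the connectives, at polynomial cost for every target of full trace.

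The bounds concern the length of the sequences. These depend on both the initial and the final state, and building them may require satisfiability tests. They contain literals together with their negations.

Closure under negation cannot be dropped from Theorem 2. Let $A$ be the only input, and let $C$ believe $A$ and have two classes that do not decide it. A DP revision may split the first only, or the second only. By (R3), neither result leads to the other, so no single operator reaches both.

Two questions remain open. The first is which states insistent revision learns from polynomially many literals. For states of full trace, polynomial-size formulae are sufficient. Polynomial-size branching programs are necessary, because each revision splits at most one class by a variable and otherwise only merges or reorders classes. The second question concerns the independence postulate [BM06], which requires every tie between a model and a countermodel of the input to be broken in favor of the model. Insistent revision violates it, as natural revision does. Whether a simple operator satisfies it and has the same polynomial bounds is not settled here.

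## Appendix A. General results

All the constructions rest on the symmetric part of the postulates.

**Definition 7.** A state $G$ is an *$A$-shuffle* of $C$ if $C|A=G|A$ and $C|\neg A=G|\neg A$. A *path over $V$* is a sequence of states, each a shuffle of the previous one by a specified formula of $V$. Its *length* is the number of shuffles. Its *height* is the largest number of classes of its states. It is *legal* if each of its $A$-shuffles ends in a state that decides $A$.

Nudges and DP revisions are shuffles. A path read backwards is a path, although it need not be legal.

**Lemma 1.** *Let $V$ be a set of contingent formulae. If $C$ and $G$ agree on the cells of $V$, a path over $V$ leads from $C$ to $G$. If moreover every class of $G$ lies in a cell of $V$, the path can be taken legal.*

*Proof.* Let $V=\{A_1,\ldots,A_k\}$. Revising lexicographically by $A_1,\ldots,A_k$ lists the cells one after another, in an order that does not depend on the initial state. It preserves the order inside each cell. It therefore gives the same result on $C$ and on $G$.

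Follow these revisions forwards from $C$, then backwards to $G$. Each forward step ends in a state believing its formula. Each backward step ends in a state whose classes are subsets of classes of $G$. Under the additional assumption, such a state decides all formulae of $V$. ∎

**Lemma 2.** *The trace does not depend on the order in which its formulae are added.*

*Proof.* It suffices to show that a formula that can be added to $V$ can also be added to any $V'\supseteq V$ not containing it. Let $\min_G(\alpha)$ decide $A$, where $\alpha$ is a cell of $V$. Take a cell $\alpha'$ of $V'$ that meets $\min_G(\alpha)$. Then $\alpha'\subseteq\alpha$, so $\min_G(\alpha')=\min_G(\alpha)\cap\alpha'$. This set decides $A$. ∎

No input ever disappears from the trace.

**Lemma 3.** *If DP revisions by formulae of $L$ turn $C$ into $G$, then all these formulae are in the trace $V$ of $G$ in $L$, and $C$ agrees with $G$ on the cells of $V$.*

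*Proof.* Let the states be $C=C_0,\ldots,C_t=G$. The proof is by backward induction. Assume that $C_i$ agrees with $G$ on the cells of $V$, and let $A$ be the input that produced $C_i$. For a cell $\alpha$ meeting $C_i(0)$,

$$\min\nolimits_G(\alpha)=\min\nolimits_{C_i}(\alpha)=C_i(0)\cap\alpha\subseteq A.$$

Since nothing can be added to $V$, it contains $A$. Every cell then lies in $A$ or in $\neg A$. By (R1) and (R2), $C_{i-1}$ agrees with $C_i$ on every cell. ∎

## Appendix B. The nudge

Repeating a formula and its negation produces every shuffle.

**Lemma 4.** *Let $A$ be contingent, and let $G$ be an $A$-shuffle of $C$, both with at most $w$ classes.*

1. *At most $2w^2$ nudges by $A$ turn $C$ into $C\,\mathrm{lex}(A)$.*
2. *At most $4w^3$ nudges by $A$ and $\neg A$ turn $C$ into $G$.*
3. *If $G$ decides $A$, at most $4w^3$ insistent revisions by $A$ and $\neg A$ turn $C$ into $G$.*

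*All intermediate states have at most $2w$ classes.*

*Proof.* Write an $A$-shuffle of $C$ as a word with one letter per class: $a$ for a class inside $A$, $b$ for one inside $\neg A$, and $m$ for a mixed one. The two restrictions are fixed, so the word determines the state. Each restriction has at most $w$ classes, so the word has at most $2w$ letters.

A nudge by $A$ applies the leftmost possible rewriting $m\to ab$ or $ba\to m$. A nudge by $\neg A$ does the same with $a$ and $b$ exchanged. The *weight* of a word is $(i,j)$, where $i$ counts its letters $a$ and $m$, and $j$ counts its letters $b$ and $m$. Rewriting preserves the weight.

*Sorting a prefix.* Consider a prefix of weight $(i,j)$. Unless it is $a^ib^j$, it contains a flaw, and the nudge by $A$ acts inside it. For each class of $C|A$ and each class of $C|\neg A$ in the prefix, count 2 if the latter is strictly earlier and 1 if they are tied. Each nudge lowers the total by one. Hence at most $2ij$ nudges by $A$ turn the prefix into $a^ib^j$ and leave the rest of the word untouched. Likewise, at most $2ij$ nudges by $\neg A$ turn it into $b^ja^i$. Sorting the whole word proves the first claim.

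*Building the target.* Let $g_1\cdots g_r$ be the word of $G$. It is built from right to left. Assume the current word is a prefix followed by $g_{k+1}\cdots g_r$. The prefix has the same weight $(i,j)$ as $g_1\cdots g_k$. Its last letter is made $g_k$ as follows.

- If $g_k=b$, sort the prefix by $A$.
- If $g_k=a$, sort it by $\neg A$.
- If $g_k=m$, assume $i\ge j$; otherwise exchange the roles of $A$ and $\neg A$. Sort the prefix by $\neg A$, obtaining $b^ja^i$. Then sort the shorter prefix $b^ja^{i-1}$ by $A$, obtaining $a^{i-1}b^ja$. One more nudge by $A$ gives $a^{i-1}b^{j-1}m$.

Each letter costs at most $4ij\le4w^2$ nudges, and $r\le w$. This proves the second claim.

*Insistent revisions.* The first two cases are one run of nudges by the same formula each. The third is two runs. A nonempty run that only sorts a prefix ends in a state believing its formula. So does the second run of the third case, if $i\ge2$. The remaining possibility is $i=j=1$. It forces $k=1$ and $g_1=m$, which is excluded when $G$ decides $A$.

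Cut each run after every nudge whose result believes the formula of the run. Each piece is an insistent revision. This proves the third claim. ∎

**Theorem 1.** *Nudges by formulae of a language $L$ turn $C$ into $G$ if and only if $C$ and $G$ agree on the cells of $L$. In particular, the nudge is fully plastic on the literals.*

*Proof.* Shuffles by formulae of $L$ preserve the order inside each cell. Conversely, Lemma 1 gives a path and Lemma 4 turns it into nudges. The cells of the literals are single models, on which all states agree. ∎

## Appendix C. Insistent revision

Insistent revision is well defined. A tautology is always believed, and for contingent $A$ the nudges lead to $C\,\mathrm{lex}(A)$, which believes $A$. It inherits (R1)–(R4) from the nudge. Its result believes $A$ and satisfies (R1), which gives (R0). It is therefore a DP revision.

**Theorem 2.** *For every language $L$ and all states $C$ and $G$, the following are equivalent:*

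1. *some sequence of DP revisions by formulae of $L$ turns $C$ into $G$;*
2. *$C$ and $G$ agree on the cells of the trace of $G$ in $L$;*
3. *some sequence of insistent revisions by formulae of $L$ turns $C$ into $G$.*

*Proof.* The third condition implies the first. The first implies the second by Lemma 3. By Lemma 4, it remains to obtain a legal path over $L$ from the second.

Let $A_1,\ldots,A_k$ be the formulae of the trace in order of addition, and let $V_i=\{A_1,\ldots,A_i\}$. The induction claim is:

> every state that agrees with $G$ on the cells of $V_i$ has a legal path over $L$ to $G$.

For $i=0$, the only such state is $G$.

For $i>0$, let $\alpha$ be a cell of $V_{i-1}$ such that $\min_G(\alpha)$ decides $A_i$. Let $H$ list the cells of $V_{i-1}$ one after another, starting with $\alpha$, each ordered as in $G$. By induction, a legal path leads from $H$ to $G$.

Since $H(0)=\min_G(\alpha)$, the $A_i$-shuffle from $H\,\mathrm{lex}(A_i)$ back to $H$ is legal. The state $H\,\mathrm{lex}(A_i)$ agrees with $G$ on the cells of $V_i$, and each of its classes lies in one of them. By Lemma 1, every state that agrees with $G$ on these cells has a legal path to it. ∎

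**Corollary 1.** *Insistent revisions by literals reach $G$ from every state if and only if $G$ has full trace. This is the case if $G(0)$ is a single model, or if $G$ believes a literal $\ell$ and $\min_G(\neg\ell)$ is a single model.*

*Proof.* All states agree with $G$ on a cell exactly when the cell is a single model. In both of the listed cases, the construction of the trace can arrive at a cell whose minimum is a single model. That model remains the minimum of every smaller cell containing it, and it decides every literal. ∎

## Appendix D. From formulae to literals

A *literal path* is a path over the literals. The basic task is to separate the models of a formula from its countermodels and leave no other distinction behind.

**Definition 8.** A *splitting* of $A$ is a literal path from $[\mathsf{true}]$ to $[A,\neg A]$ that only uses variables occurring in $A$.

Two operations on a splitting of length $t$ and height $h$ are used repeatedly.

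- *Mirroring.* Reversing the order of the classes in each state gives a splitting of $\neg A$.
- *Splitting a class.* Let $K$ be a class of a state with $w$ classes. Replace $K$ by the restrictions to $K$ of the successive states of the splitting. This is a literal path of length $t$ and height at most $w-1+h$. It replaces $K$ by $K\cap A,\ K\setminus A$. Read backwards, it merges these two classes.

The next lemma follows the pattern of reversible computation [Ben89]: compute a value, use it, and erase it by running its computation backwards. Let $\gamma=\log_2 3<1.59$.

**Lemma 5.** *Every formula of size $s$ has a splitting of length at most $s^\gamma$ and height at most $s+1$.*

*Proof.* A constant takes no shuffle and a variable takes one. Mirroring handles negation, and reduces disjunction to conjunction. It remains to treat $B\wedge D$, where $B$ and $D$ have sizes $1\le p\le q$. The path is

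$$[\mathsf{true}]\ \to\ [B,\ \neg B]\ \to\ [BD,\ B\neg D,\ \neg B]\ \to\ [BD,\ \neg(BD)].$$

The first part splits the only class by $B$. The second splits the class $B$ by $D$. The third is the reverse of splitting the class $\neg(BD)$ by $B$.

The height is at most $q+2\le p+q+1$. The length is at most $2p^\gamma+q^\gamma$. This does not exceed $(p+q)^\gamma$, because $(p+q)^\gamma-q^\gamma$ increases with $q$ and equals $2p^\gamma$ at $q=p$. ∎

A splitting of a formula is enough to simulate every shuffle by it.

**Lemma 6.** *Let $A$ have a splitting of length $t$ and height $h$. Let $G$ be an $A$-shuffle of $C$, both with at most $w$ classes. Then a literal path of length at most $4w^2t$ and height at most $2w+h$ leads from $C$ to $G$. It only uses variables of $A$.*

*Proof.* If $A$ is not contingent, then $C=G$. Otherwise, follow the nudges by $A$ from $C$ to $C\,\mathrm{lex}(A)=G\,\mathrm{lex}(A)$, and then those from $G$ backwards. By Lemma 4 there are at most $4w^2$ steps, through states of at most $2w$ classes. Each step splits one class by $A$ or by $\neg A$, or is the reverse of such a split. Replace it by the corresponding literal path. ∎

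These paths suffice for the nudge. Insistent revision needs legal ones. They are obtained by holding at the front a small class that decides all variables in use. The trace tells how to put that class back at the end.

**Lemma 7.** *Assume that every conjunction of at most $n$ literals has a splitting of length at most $t$ and height at most $h$. Let a literal path of length $r$ and height $w$ lead from $C$ to a state $G$ of full trace. Then a legal literal path of length at most $r+2n+12n(w+1)^2t$ and height at most $2w+h+3$ leads from $C$ to $G$.*

*Proof.* A *term on* a set $X$ of variables is a conjunction of one literal for each variable of $X$.

*Anchoring.* Let $\alpha$ be a term on $X$, and consider a literal path that only uses variables of $X$. All its states agree on $\alpha$, so they have the same set $M$ of minimal models of $\alpha$. Apply $\mathrm{nat}(\alpha)$ to each of them. This moves the same set $M$ to the front of every state, so the result is again a path by the same literals. It is legal in both directions, since $M$ decides every variable of $X$. Its height is larger by at most one.

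Let $H$ be $C$ or $G$, and let $\beta$ be a term on a subset of $X$. The state $H\,\mathrm{nat}(\beta)$ is a $\beta$-shuffle of $H$ with at most $w+1$ classes. Lemma 6 and anchoring give legal paths in both directions between

$$H\,\mathrm{nat}(\alpha)\quad\text{and}\quad H\,\mathrm{nat}(\beta)\,\mathrm{nat}(\alpha).\tag{$*$}$$

They have length at most $4(w+1)^2t$ and height at most $2w+h+3$.

Number the variables $x_1,\ldots,x_n$ in the order in which they enter the trace of $G$. Let $X_i=\{x_1,\ldots,x_i\}$.

*First part: creating the anchor.* Take a model in $C(0)$, and let $\alpha_i$ be the term on $X_i$ that it satisfies. Initially, $C=C\,\mathrm{nat}(\alpha_0)$. One legal $x_i$-shuffle splits the first class of $C\,\mathrm{nat}(\alpha_{i-1})$ and gives $C\,\mathrm{nat}(\alpha_{i-1})\,\mathrm{nat}(\alpha_i)$. Then $(*)$ leads to $C\,\mathrm{nat}(\alpha_i)$. After $n$ rounds the state is $C\,\mathrm{nat}(\alpha_n)$.

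*Second part: the given path.* Anchored by $\alpha_n$, it leads to $G\,\mathrm{nat}(\alpha_n)$.

*Third part: removing the anchor.* If $\alpha$ and $\beta$ are different terms on the same $X_i$, there is a legal path

$$G\,\mathrm{nat}(\alpha)\to G\,\mathrm{nat}(\beta)\,\mathrm{nat}(\alpha)\to G\,\mathrm{nat}(\alpha)\,\mathrm{nat}(\beta)\to G\,\mathrm{nat}(\beta).$$

The outer arrows are instances of $(*)$. The middle one exchanges the first two classes. It is a single legal shuffle by a variable on which $\alpha$ and $\beta$ differ.

By the definition of the trace, there are a term $\delta$ on $X_{i-1}$ and a literal $\ell$ on $x_i$ with $\min_G(\delta)\subseteq\ell$. The term $\beta=\delta\wedge\ell$ satisfies $G\,\mathrm{nat}(\beta)=G\,\mathrm{nat}(\delta)$. An anchor on $X_i$ can thus be replaced by one on $X_{i-1}$. After $n$ rounds the state is $G\,\mathrm{nat}(\mathsf{true})=G$.

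Besides the given path, the construction uses $(*)$ at most $3n$ times, and at most $2n$ single shuffles. ∎

**Theorem 3.** *Assume one of the following:*

- *(a) $C$ and $G$ have at most $w$ classes each, described by formulae of total size $s$;*
- *(b) a sequence of DP revisions by formulae of total size $s$ turns $C$ into $G$, and all its states have at most $w$ classes.*

*Then $O((s+w)^7)$ nudges by literals turn $C$ into $G$. If $G$ has full trace, so do $O((s+w+n)^8)$ insistent revisions by literals.*

*Proof.* In both cases a path of height at most $w$ leads from $C$ to $G$, by formulae of total size at most $s$. In case (b) it is the given sequence. In case (a), start from the flat state and separate $G(0),G(1),\ldots$ from the last class in turn. Separating $G(i)$ is a $G(i)$-shuffle. Precede this path by the reverse of the analogous path for $C$.

By Lemmas 5 and 6, there is a literal path of length at most $4w^2s^\gamma$ and height at most $2w+s+1$. Lemma 4 replaces each of its shuffles by $O((s+w)^3)$ nudges. This gives the first bound.

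Let $N=s+w+n$. By Lemma 5, Lemma 7 applies with $t=n^\gamma$ and $h=n+1$. It gives a legal literal path of length $O(N^{3+\gamma})$ and height $O(N)$. Lemma 4 replaces each shuffle by $O(N^3)$ insistent revisions. ∎

**Corollary 2.** *Let $F$ be a consistent formula of size $s$ that entails a literal. Then $O((s+n)^8)$ insistent revisions by literals turn the flat state into a state whose first class is exactly $F$.*

*Proof.* Let $J$ be a countermodel of the literal. The state $[F,\ \{J\},\ \neg F\setminus\{J\}]$ has full trace by Corollary 1. Formulae of size $O(s+n)$ describe its classes. ∎

## Appendix E. Few classes

The height of a splitting can be made constant. The construction is the Tower of Hanoi with three pegs in a row [SGS44].

**Lemma 8.** *Every Boolean function of $m$ variables has a splitting of height at most $4$ and length at most $2\cdot6^m$.*

*Proof.* First consider a term $T=\ell_1\cdots\ell_m$. Its countermodels are partitioned into the *disks* $D_i=\ell_1\cdots\ell_{i-1}\neg\ell_i$. Placing $T$ and the disks on three positions $0,1,2$ defines a state, with one class for each occupied position.

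Move $D_i$ between two adjacent positions, neither of which holds a disk $D_j$ with $j<i$. This only changes how $D_i$ compares with $T$ and with disks $D_j$ for $j>i$. These lie in $\ell_i$, while $D_i$ lies in $\neg\ell_i$. The move is therefore an $\ell_i$-shuffle.

The disks $D_1,\ldots,D_i$ are carried from one end to the other in $3^i-1$ such moves. Carry the first $i-1$ across, move $D_i$ to the middle, carry them back, move $D_i$ across, and carry them across again.

Start with everything at position $0$ and carry all disks to position $2$. This is a splitting of $T$ of height at most 3 and length less than $3^m$.

An arbitrary function is a union of at most $2^m$ disjoint terms $T_1,T_2,\ldots$ on its variables. With $U_i=T_1\cup\cdots\cup T_i$, add one term at a time:

$$[U_{i-1},\ \neg U_{i-1}]\to[U_{i-1},\ T_i,\ \neg U_i]\to[U_i,\ \neg U_i].$$

The first part splits $\neg U_{i-1}$ by $T_i$. The second is the reverse of splitting $U_i$ by $\neg T_i$. Both have height at most 4. ∎

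More height buys speed. The decomposition of formulae in the next proof is Spira's [Spi71].

**Lemma 9.** *For every integer $d\ge1$, every formula of size $s\ge1$ has a splitting of height at most $8d+2$ and length $2^{O(d\,s^{3/d})}$.*

*Proof.* A formula $F$ of size $\sigma\ge2$ has a subformula $S$ of size between $\sigma/3$ and $2\sigma/3$. It is found by descending to the larger child until the size is at most $2\sigma/3$. Replacing $S$ by the two truth values gives $F_1$ and $F_0$ with $F=SF_1\vee\neg SF_0$. Thus $F$ is a Boolean function of three formulae of size at most $2\sigma/3$.

Let $j=\lceil(\log_{3/2}s)/d\rceil$ and $m=3^j\le3s^{3/d}$. Let $\sigma_e=(3/2)^{je}$, so that $\sigma_0=1$ and $\sigma_d\ge s$. Iterating the decomposition $j$ times, every formula of size at most $\sigma_e$ is a Boolean function of at most $m$ formulae of size at most $\sigma_{e-1}$.

Take the splitting of that function from Lemma 8, and substitute these formulae for its variables. The result is a path of shuffles by them, of height at most 4 and length at most $2\cdot6^m$. Apply Lemma 6 with $w=4$ to each shuffle.

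Passing from $e-1$ to $e$ therefore multiplies the length by at most $128\cdot6^m$, and adds at most 8 to the height. For $e=0$ the length is at most 1 and the height at most 2. ∎

**Theorem 4.** *Fix $w$ and $d\ge1$. Let $C$ and $G$ have at most $w$ classes each, described by formulae of total size $s$, and let $G$ have full trace. Then $2^{O((s+n)^{3/d})}$ insistent revisions by literals turn $C$ into $G$, through states of at most $8w+48d+18$ classes.*

*Proof.* Repeat the proof of Theorem 3(a) with Lemma 9 in place of Lemma 5. The initial path has at most $2w$ shuffles. Lemma 6 gives height at most $2w+8d+2$. Lemma 7 raises it to at most $4w+24d+9$, and Lemma 4 at most doubles it. These lemmas multiply the length of the longest splitting by $O(n)$, which the exponential absorbs. ∎

For the parity state and a fixed $h\ge90$, take $w=3$ and $d=\lfloor(h-42)/48\rfloor$. Then $2^{O(n^{6/d})}$ literals reach it from the flat state within $h$ classes. No DP revision does better, apart from the constant in the exponent of $n$.

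The proof uses Håstad's theorem [Hås86]: for fixed $D\ge2$, a circuit of depth $D$ that computes parity, with AND and OR gates of unbounded fan-in over literals, has size $2^{\Omega(n^{1/(D-1)})}$. The translation of order-preserving programs into such circuits is known [BLMS98, DMRTV21]. A version is included to make the depth explicit.

**Theorem 5.** *Fix $h\ge3$. Every sequence of DP revisions by literals that turns the flat state into the parity state, through states of at most $h$ classes, has length $2^{\Omega(n^{1/(3h)})}$.*

*Proof.* Let the sequence have length $t$, and let $y_v$ be the variable of step $v$. By (R1) and (R2), the class index of a model after step $v$ is determined by its previous index and its value $e$ of $y_v$. It increases with the previous index. Extend this dependence to a nondecreasing map $f_{v,e}$ of $\{0,\ldots,h-1\}$ into itself. For a given model, let $f_v$ be the map selected by its value of $y_v$.

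The *$k$-trajectory* from index $i\le k$ at time $p$ applies $z\mapsto\min(k,f_v(z))$ at each step $v>p$. Let $Q_k(p,i,q,j)$ say that it is at most $j$ at time $q\ge p$. This is a Boolean function of the model, and $\mathit{Even}=Q_{h-1}(0,0,t,1)$. It is constant unless $0\le j<k$, which is assumed from now on.

For $i<k$, let $R_k(p,i,q,j)$ say that the same trajectory stays below $k$ up to time $q$, and is then at most $j$. A $k$-trajectory that stays below $k$ coincides with the $(k-1)$-trajectory. Hence $R_k(p,i,q,j)$ is the conjunction of $Q_{k-1}(p,i,q,j)$ with all conditions

$$y_v\ne e\ \ \vee\ \ Q_{k-1}(p,i,v-1,\theta_{v,e})\qquad(p<v\le q,\ e\in\{0,1\}).$$

Here $\theta_{v,e}$ is the largest $z$ with $f_{v,e}(z)<k$, or $-1$ if there is none.

In turn, $Q_k(p,i,q,j)$ holds if and only if one of the following does:

- $i<k$ and $R_k(p,i,q,j)$;
- $y_v=e$ and $R_k(v,f_{v,e}(k),q,j)$, for some $p<v\le q$ and $e$ with $f_{v,e}(k)<k$.

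For necessity, if the trajectory is ever at $k$ before time $q$, let $v-1$ be the last such time. For sufficiency of the second condition, the trajectory is at most $f_{v,e}(k)$ at time $v$. By monotonicity, it never afterwards exceeds the trajectory that starts there.

Thus $Q_k$ is an OR of ANDs of ORs of literals and functions $Q_{k-1}$. For fixed $h$ there are $O(t^2)$ such functions in all. So $\mathit{Even}$ has a circuit of depth at most $3h$ and size polynomial in $t$. Håstad's theorem gives the claim. ∎

## Appendix F. The established mechanisms

The ten mechanisms are natural, lexicographic, restrained, radical, very radical, full meet, severe, moderate severe, deep severe and plain severe revision, as defined in [Lib25].

**Theorem 6.** *Let $n\ge2$. No sequence mixing the ten mechanisms turns the flat state into the parity state, if every input is contingent and omits some variable. The same holds for revisions of a finite-valued ranking, initially constant, that add one constant to the ranks of the models of the input and another to the rest.*

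The second kind includes Spohn's conditionalization [Spo88] and the ranking operator of [DP97].

*Proof.* Flipping an omitted variable shows that an input $A$ has as many even as odd models, and so does $\neg A$. Both sets are nonempty. Hence $\mathit{Odd}$ neither decides $A$ nor contains $\neg A$.

Let $C(i)$ be the first class of $C$ that meets $A$. The definitions give the following about the last class of the revised state.

- Lexicographic, moderate severe and deep severe revision put all of $A$ before $\neg A$. The last class lies in $\neg A$.
- After restrained revision, every class decides $A$.
- Radical, very radical and full meet revision put all of $\neg A$ in the last class.
- Natural and severe revision leave the classes after $C(i)$ at the end, unchanged. If there is none, the last class lies in $\neg A$.
- Plain severe revision does the same with the classes after $C(i+1)$. If there is none, the last class contains $\neg A$.

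In every case the last class is unchanged, decides $A$, or contains $\neg A$. It is not $\mathit{Odd}$ initially, so it never becomes $\mathit{Odd}$.

For rankings, each revision adds the same total to the ranks of $\mathit{Even}$ and to those of $\mathit{Odd}$. Their averages stay equal. In the parity state, every even model ranks strictly before every odd one. ∎

## References

[AGM85] C. E. Alchourrón, P. Gärdenfors, and D. Makinson. On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic*, 50, 1985.

[Bar89] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38, 1989.

[BCGV25] E. Baccini, Z. Christoff, N. Gierasimczuk, and R. Verbrugge. Who is afraid of minimal revision? arXiv:2511.22386, 2025.

[Ben89] C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM Journal on Computing*, 18, 1989.

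[BGS19] A. Baltag, N. Gierasimczuk, and S. Smets. Truth-tracking by belief revision. *Studia Logica*, 107, 2019.

[BLMS98] D. A. M. Barrington, C.-J. Lu, P. B. Miltersen, and S. Skyum. Searching constant width mazes captures the AC⁰ hierarchy. In *STACS*, 1998.

[BM06] R. Booth and T. Meyer. Admissible and restrained revision. *Journal of Artificial Intelligence Research*, 26, 2006.

[Bou96] C. Boutilier. Iterated revision and minimal change of conditional beliefs. *Journal of Philosophical Logic*, 25, 1996.

[DMRTV21] D. Doron, R. Meka, O. Reingold, A. Tal, and S. Vadhan. Pseudorandom generators for read-once monotone branching programs. In *APPROX/RANDOM*, 2021.

[DP97] A. Darwiche and J. Pearl. On the logic of iterated belief revision. *Artificial Intelligence*, 89, 1997.

[Hås86] J. Håstad. Almost optimal lower bounds for small depth circuits. In *STOC*, 1986.

[KMP10] S. Konieczny, M. Medina Grespan, and R. Pino Pérez. Taxonomy of improvement operators and the problem of minimal change. In *KR*, 2010.

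[KP08] S. Konieczny and R. Pino Pérez. Improvement operators. In *KR*, 2008.

[Lib23a] P. Liberatore. Mixed iterated revisions: Rationale, algorithms and complexity. *ACM Transactions on Computational Logic*, 24(3), 2023.

[Lib23b] P. Liberatore. Representing states in iterated belief revision. arXiv:2305.09200, 2023.

[Lib25] P. Liberatore. Iterated belief revision: from postulates to abilities. arXiv:2507.02319, 2025.

[Nay94] A. Nayak. Iterated belief change based on epistemic entrenchment. *Erkenntnis*, 41, 1994.

[SB22] K. Sauerwald and C. Beierle. Iterated belief change, computationally. arXiv:2202.08856, 2022.

[SGS44] R. S. Scorer, P. M. Grundy, and C. A. B. Smith. Some binary games. *The Mathematical Gazette*, 28, 1944.

[Spi71] P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. In *Fourth Hawaii International Conference on System Sciences*, 1971.

[Spo88] W. Spohn. Ordinal conditional functions: A dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics*. Kluwer, 1988.
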